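# On the Number of Spurious Local Minima Required for a Given Expressiveness of Smooth Conic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many local minima a squared-loss training problem must have if a smooth conic scheme with $m$ parameters is to fit every vector of $N$ labels up to the relative squared error $\theta$. Minima are counted by their outputs and averaged over Gaussian labels. For schemes whose training problems are almost surely solvable and nondegenerate, we determine the exact exponent for all $3\le m<N$. With $q=m(m+1)/2-1$, the least possible number is of order $\theta^{-(N-q)/2}$ if $N>q$, at most polylogarithmic in $1/\theta$ if $N=q$, and bounded if $N<q$. Thus, from about $\sqrt{2N}$ parameters on, the required number of minima no longer grows with the accuracy. The lower bound is explicit and holds for every smooth scheme with a linear output layer under vanishing Tikhonov regularization. The matching schemes are built from harmonic functions on arithmetic hyperbolic manifolds. As an application, weakly regularized deep sigmoidal networks have on average at least $N^{s-o(1)}$ spurious local minima on any $N$ distinct inputs, where $s$ is about half the number of weights between two hidden layers.

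## 1. Introduction

This paper is about the number of local minima of the training problem

$$
\min_{\alpha\in\mathbb R^m}\ \tfrac12|\Psi(\alpha)-y|^2,\qquad \Psi(\alpha):=\big(\psi(\alpha,x_1),\dots,\psi(\alpha,x_N)\big).\tag{1}
$$

In (1), $\psi$ is an approximation scheme, $x_1,\dots,x_N$ are fixed inputs, $y\in\mathbb R^N$ is the label vector, and $|\cdot|$ is the Euclidean norm. For vector-valued schemes, $N$ is the total number of label components. We consider schemes with a linear output layer, so that the image of $\Psi$ is a cone. Following Christof (2021), we measure expressiveness by

$$
\Theta(\Psi):=\max_{|y|=1}R(y),\qquad R(y):=\inf_{\alpha}|\Psi(\alpha)-y|^2 .
$$

Christof showed that $0<\Theta<1$ has undesirable consequences for (1). In his closing discussion, he places nonlinear schemes on a spectrum. Linear spaces, which approximate poorly and have no spurious minima, lie at one end, and space-filling curves lie at the other. This picture raises a quantitative question:

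> *What is the smallest number of local minima with which $m$ parameters can achieve $\Theta\le\theta$?*

A count of volumes suggests $\theta^{-(N-m)/2}$, the number of $m$-dimensional subspaces needed for this accuracy. We prove that the true order is $\theta^{-(N-q)/2}$ as long as $N>q$, where

$$
q:=\frac{m(m+1)}2-1 .\tag{2}
$$

For $N<q$, the number stays bounded as $\theta\to0$.

Section 2 summarizes the results and compares them with earlier work. Section 3 contains the definitions, and Section 4 explains the mechanism by two examples. The lower bound and the matching construction are proved in Section 5. Section 6 treats neural networks, and Section 7 lists what remains open.

## 2. Summary of the Main Theorems and Their Relation to Earlier Work

### 2.1 Background

Most general negative results on (1) are existence statements. Spurious valleys and basins were constructed by Venturi et al. (2019) and Li et al. (2018), and spurious local minima of deep networks by Ding et al. (2019) and Christof and Kowalczyk (2024). For continuous conic schemes with $0<\Theta<1$, Christof (2021, Theorem 17) proved an alternative. Either some label has infinitely many best approximations, or all labels in an open cone give rise to a spurious valley. His Theorem 22 relates the size of a cone of bad labels to $\Theta$. Neither result yields a number of minima that grows as $\Theta$ decreases.

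Counts are known for particular models. Auer et al. (1996) designed data on which one neuron has exponentially many minima. For index models with Gaussian inputs, critical points and minima have been counted by the Kac–Rice method (Maillard et al., 2020, 2026; Montanari and Saeed, 2026). A different cost of space-filling behavior, the loss of Lipschitz stability, was quantified by Cohen et al. (2022).

### 2.2 Results for General Schemes

Let $\mathcal N$ be the mean number of distinct outputs $\Psi(\alpha)$ at nondegenerate local minima when $y$ is standard Gaussian. We call the training problem *regular* if, for almost every $y$, it has a solution and all of its local minima are nondegenerate.

- **(Lower Bound in Terms of Expressiveness)** If (1) is regular and $\Theta(\Psi)\le\theta\le1-q/N$, then
$$
\mathcal N\ \ge\ \frac12\left(\frac{N-q}{N\theta}\right)^{(N-q)/2}\left(\frac{q}{N(1-\theta)}\right)^{q/2}.\tag{3}
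$$
For fixed $\theta<1$ and $m=o(\sqrt N)$, the right-hand side is $\theta^{-N/2+o(N)}$. (See Theorem 6.)

- **(Weak Regularization)** The same bound holds without the assumption of regularity in the limit of vanishing Tikhonov regularization, for almost every center of the regularizer. (See Theorem 6.)

- **(Optimality and Phase Transition)** For $3\le m<N$, there are real-analytic schemes with regular training problems and $\Theta\le\theta$ whose count $\mathcal N$ is $O(\theta^{-(N-q)/2})$ if $N>q$, $O(\log^N(1/\theta))$ if $N=q$, and $O(1)$ if $N<q$. (See Theorem 12.)

### 2.3 Consequences for Neural Networks

Both statements concern sigmoidal activations, Gaussian labels, and vanishing regularization.

- **(Deep Networks)** If two consecutive hidden layers have widths $w$ and $w'\ge2$, then $\mathcal N\ge N^{w\lfloor w'/2\rfloor-o(1)}$ for arbitrary distinct inputs. (See Corollary 15.)

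- **(Shallow Networks)** If the inputs are in general position in a fixed dimension and the width is a small fixed multiple of $N$, then $\mathcal N$ is exponentially large in $N$. (See Corollary 15.)

### 2.4 Contribution and Origin of the Techniques

We know of no earlier model-independent bound that makes the number of minima grow with the expressiveness for $m\ge3$, nor of a construction attaining such a bound. The case $m=2$ follows from classical integral geometry; compare Hotelling (1939).

Several ingredients are borrowed. Ding et al. (2019) and Christof (2021, Section 5.3) produce individual minima from residuals that are orthogonal to first and second derivatives. The number $q=k(k+3)/2$, $k=m-1$, is Kuiper's (1970) bound on the dimension spanned by a tightly immersed $k$-manifold, and Lemma 4 is a version of his dimension count. We count critical points by Kac's method (see Azaïs and Wschebor, 2009). Harmonic maps into tori obtained from harmonic one-forms are classical (Nagano and Smyth, 1975). Enlarging cohomology by commensurator translates is an idea of Agol (2006) and Venkataramana (2008).

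The new steps are the comparison inequality in Proposition 5 and the construction and count in Sections 5.2 and 5.3.

## 3. Notation and Basic Concepts

**Assumption 1 (Standing Assumptions).** We have $m\ge2$, and $\Psi\colon\mathbb R^m\to\mathbb R^N$ is of class $C^3$. The parameter splits as $\alpha=(\beta,\xi)$ with $\beta\in\mathbb R^b$, $b\ge1$, and $\Psi$ is linear in $\beta$. The number $q$ is given by (2).

By Lagrange interpolation, every such map arises from a scheme $\psi$ on any $N$ distinct inputs in $\mathbb R^d$. For $\nu\ge0$ and a center $\bar\alpha\in\mathbb R^m$, put

$$
\ell_y(\alpha):=\tfrac12|\Psi(\alpha)-y|^2+\tfrac\nu2|\alpha-\bar\alpha|^2 .
$$

Expectations refer to a standard Gaussian $y\in\mathbb R^N$, and $Z$ is a standard Gaussian number.

**Definition 2 (Mean Count and Regularity).** Let $\operatorname{Min}(y)$ be the set of nondegenerate local minima, that is, of points with $\nabla\ell_y(\alpha)=0$ and $\nabla^2\ell_y(\alpha)\succ0$. Set

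$$
\mathcal N_\nu(\Psi):=\mathbb E\,\#\Psi(\operatorname{Min}(y)).
$$

The training problem is *regular* if, for almost every $y$, the function $\ell_y$ attains its infimum and all of its local minima belong to $\operatorname{Min}(y)$. Finally, $\mathcal V_{N,m}(\theta)$ is the infimum of $\mathcal N_0(\Psi)$ over all $\Psi$ as in Assumption 1 for which (1) is regular and $\Theta(\Psi)\le\theta$.

Since we count outputs, symmetries of the parameterization do not contribute. By the implicit function theorem, the graph of $\operatorname{Min}$ is a countable union of graphs of continuous maps on open sets. Hence the sums over $\operatorname{Min}(y)$ below are measurable, and $\#\Psi(\operatorname{Min}(y))$ is lower semicontinuous in $y$.

By Sard's theorem, (1) is regular if $\Psi(\beta,\xi)=\beta u(\xi)$ for a smooth periodic immersion $u$ into the unit sphere. Regularization makes every scheme regular:

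**Lemma 3 (Regularity by Regularization).** *If $\nu>0$, the training problem is regular for almost every $\bar\alpha$.*

**Proof.** The function $\ell_y$ is coercive. Its critical points are nondegenerate whenever $\nu\bar\alpha$ is a regular value of $\alpha\mapsto\frac12\nabla|\Psi(\alpha)-y|^2+\nu\alpha$. The theorems of Sard and Fubini give the claim. ∎

## 4. Two Toy Problems Showing the Mechanism

First let $\Psi(\beta,\xi)=\beta u(\xi)$ with $\beta\in\mathbb R$ and $|u|=1$, and let $\nu=0$. With $\varphi:=\langle u,y\rangle$, we have

$$
2\ell_y(\beta,\xi)=|y|^2+(\beta-\varphi(\xi))^2-\varphi(\xi)^2 .\tag{4}
$$

Local minima of $\ell_y$ thus correspond to local maxima of $\varphi^2$. Suppose that $u$ is a closed immersed curve of length $L$ that meets each line through the origin at most once per period. By Crofton's formula, $\varphi$ has on average $L/\pi$ zeros per period. There is a maximum of $\varphi^2$ between consecutive zeros, so $\mathcal N_0\ge L/\pi$. If $\Theta\le\theta$, then tubes of radius about $\sqrt\theta$ around $\pm u$ cover the sphere. This forces $L\gtrsim\theta^{-(N-2)/2}$, in agreement with $q=2$.

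For surfaces, a large area need not produce many minima. Consider

$$
\mathbb C\ni\xi\mapsto\big(\xi,\ \xi^2/(2\varepsilon),\ 0\big)\in\mathbb C\times\mathbb C\times\mathbb R^r .
$$

The origin is a critical point of the squared distance to a label $(0,v,f)$. It is a nondegenerate minimum exactly when $|v|<\varepsilon$. So the saddle shape confines the labels in two directions beyond the two tangential ones, but it has no control over $f$.

In dimension $k=m-1$, there are $k$ tangential directions and $k(k+1)/2-1$ independent trace-free quadratic forms. Together with the radial direction of the cone, this makes $q$. We now show that the other $N-q$ directions always produce minima, and that all $q$ directions can be used throughout a nearly space-filling scheme.

## 5. Analysis and Proofs for General Schemes

### 5.1 The Lower Bound

**Lemma 4 (Directions That Do Not Remove a Minimum).** *For each $\alpha$, there are a subspace $F\perp\Psi(\alpha)$ with $\dim F\ge N-q$, a vector $f_0\in F$, and a matrix $\Pi\succeq0$ such that, for all $y\in\mathbb R^N$ and $f\in F$,*

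$$
\nabla\ell_{y+f}(\alpha)=\nabla\ell_y(\alpha),\qquad \nabla^2\ell_{y+f}(\alpha)=\nabla^2\ell_y(\alpha)+\langle f,f_0\rangle\Pi .
$$

**Proof.** Let $T$ be the span of the first partial derivatives of $\Psi$ at $\alpha=(\beta,\xi)$. Euler's identity $\sum_i\beta_i\partial_{\beta_i}\Psi=\Psi$ gives $\Psi(\alpha)\in T$. Adding a vector $f\perp T$ to $y$ leaves the gradient unchanged and subtracts $A_f:=(\langle f,\partial_{ij}\Psi(\alpha)\rangle)_{ij}$ from the Hessian.

Let $\beta\neq0$ and $e:=(\beta,0)$. Differentiating Euler's identity shows that $A_fe=0$ for all $f\perp T$. The symmetric matrices that annihilate $e$ form a space of dimension $m(m-1)/2$. This space contains the orthogonal projection $\Pi\ne0$ onto $e^\perp$. Hence $F:=\{f\perp T: A_f\in\mathbb R\Pi\}$ has codimension at most $m+m(m-1)/2-1=q$. On $F$, we have $A_f=-\langle f,f_0\rangle\Pi$ for some $f_0\in F$.

If $\beta=0$, the only derivatives of order one or two that can be nonzero are $\partial_{\beta_i}\Psi$ and $\partial_{\beta_i}\partial_{\xi_j}\Psi$. There are $b(m+1-b)\le\lfloor(m+1)^2/4\rfloor\le q$ of them. Take their orthogonal complement as $F$, and set $f_0=0$. ∎

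The next inequality says that minima with a small residual are accompanied, on average, by many others.

**Proposition 5 (Comparison of Good Minima with All Minima).** *For all $\nu,\lambda\ge0$ and every Borel set $A\subset\mathbb R^m$,*

$$
\mathbb E\sum_{\alpha\in A\cap\operatorname{Min}(y)}e^{-\lambda|\Psi(\alpha)-y|^2/2}\ \le\ 2(1+\lambda)^{-(N-q)/2}\ \mathbb E\,\#\big(A\cap\operatorname{Min}(y)\big).
$$

**Proof.** Fix $\delta,\eta>0$. For symmetric $H$, put $\chi(H):=\min\{1,\max\{0,\lambda_{\min}(H)/\delta-1\}\}$. The function $\chi(H)\det H$ is nonnegative and nondecreasing in the semidefinite order. Let $\kappa_\eta$ be the uniform probability density on the ball of radius $\eta$ about the origin of $\mathbb R^m$, and define

$$
W(\alpha,y):=\chi(\nabla^2\ell_y(\alpha))\,\det\nabla^2\ell_y(\alpha)\ \kappa_\eta(\nabla\ell_y(\alpha)).
$$

*Step 1: an inequality for fixed $\alpha$.* Take $F$ and $f_0$ from Lemma 4. Choose an orthonormal basis of $F$ that starts with $f_0/|f_0|$ if $f_0\neq0$, and consider the corresponding coordinates of $y$. The function $W$ is nondecreasing in the first coordinate and independent of the others. Since $F\perp\Psi(\alpha)$, the residual $|\Psi(\alpha)-y|^2$ is at least the sum of their squares.

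We have $\mathbb Ee^{-\lambda Z^2/2}=(1+\lambda)^{-1/2}$. For nondecreasing $V\ge0$, moreover,

$$
(1+\lambda)^{1/2}\,\mathbb E\big[V(Z)e^{-\lambda Z^2/2}\big]=\mathbb EV\big(Z/\sqrt{1+\lambda}\big)\le\mathbb EV(|Z|)\le2\,\mathbb EV(Z).
$$

Integrating first over $F$ and then over $F^\perp$ therefore gives

$$
\mathbb E\big[W(\alpha,y)e^{-\lambda|\Psi(\alpha)-y|^2/2}\big]\le2(1+\lambda)^{-(N-q)/2}\,\mathbb EW(\alpha,y).\tag{5}
$$

*Step 2: the limit $\eta\to0$.* Let $a\ge0$ be continuous with compact support in $\mathbb R^m$, and put

$$
a_{y,\lambda}(\alpha):=a(\alpha)\,\chi(\nabla^2\ell_y(\alpha))\,e^{-\lambda|\Psi(\alpha)-y|^2/2}.
$$

Near the compact support of $a_{y,\lambda}$, the map $\nabla\ell_y$ is a local diffeomorphism. A change of variables yields

$$
\int a\,W\,e^{-\lambda|\Psi-y|^2/2}\,d\alpha=\int\kappa_\eta(v)\sum_{\nabla\ell_y(\alpha)=v}a_{y,\lambda}(\alpha)\,dv .
$$

By a partition of unity, the sum is continuous in $v$. So the right-hand side tends to the value of the sum at $v=0$.

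On a ball containing the support of $a$, the Hessian of $\ell_y$ is Lipschitz with constant $O(1+|y|)$. At every point that contributes to the sum, the Hessian is $\succeq\delta I$. By local strict convexity, two such points with the same $v$ are at distance at least $c\delta/(1+|y|)$. The sum is thus $O((1+|y|)^m)$ uniformly in $v$, and dominated convergence applies to its expectation.

Consequently, the measures

$$
\mu_\lambda(A):=\mathbb E\sum_{\alpha\in A\cap\operatorname{Min}(y)}\chi(\nabla^2\ell_y(\alpha))\,e^{-\lambda|\Psi(\alpha)-y|^2/2}
$$

are finite on compact sets. Integrating (5) against $a$ and letting $\eta\to0$ gives $\int a\,d\mu_\lambda\le2(1+\lambda)^{-(N-q)/2}\int a\,d\mu_0$. As both are Radon measures, the inequality extends to Borel sets. Monotone convergence for $\delta\to0$ finishes the proof. ∎

**Theorem 6 (Expressiveness Forces Many Local Minima).** *Let $\mathcal N$ be either of the following:*

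1. *the number $\mathcal N_0(\Psi)$, provided that (1) is regular;*
2. *the number $\liminf_j\mathcal N_{\nu_j}(\Psi)$, where $0<\nu_j\to0$ and $\bar\alpha$ lies outside a null set that depends on $\Psi$ and $(\nu_j)$.*

*Then*

$$
\mathcal N\ge\tfrac12(1+\lambda)^{(N-q)/2}\,\mathbb Ee^{-\lambda R(y)/2}\qquad\text{for all }\lambda\ge0.\tag{6}
$$

*In particular, (3) holds whenever $\Theta(\Psi)\le\theta$ and $0<\theta\le1-q/N$.*

**Proof.** Fix $\nu$ and $\bar\alpha$ for which the problem is regular. From each nonempty fiber of $\Psi$, select the point at which $(|\alpha-\bar\alpha|,\alpha_1,\dots,\alpha_m)$ is lexicographically smallest. Such a point exists because fibers are closed. Let $A$ be the set of selected points.

The complement of $A$ is a projection of the σ-compact set of pairs $(\alpha,\alpha')$ for which $\Psi(\alpha')=\Psi(\alpha)$ and $\alpha'$ strictly precedes $\alpha$. So $A$ is Borel. Moreover, $\Psi$ is injective on $A$, and $A\cap\operatorname{Min}(y)$ contains a global minimizer for almost every $y$. Proposition 5 now gives

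$$
\mathbb Ee^{-\lambda\min\ell_y}\le2(1+\lambda)^{-(N-q)/2}\,\mathcal N_\nu(\Psi).
$$

For $\nu=0$, this is (6). In the second case, apply Lemma 3 to each $\nu_j$ and use that $\min\ell_y\to R(y)/2$ as $\nu\to0$.

By conicity, $R(y)\le\theta|y|^2$, so the expectation in (6) is at least $(1+\lambda\theta)^{-N/2}$. The choice $\lambda=(N-q-N\theta)/(q\theta)$ gives (3). ∎

**Remark 7.**

- Almost surely, all but one of the counted outputs are spurious. Indeed, $y\mapsto\inf\ell_y-|y|^2/2$ is concave, and $-\Psi(\alpha)$ is a supergradient for each global minimizer $\alpha$. Being nondegenerate, each spurious minimum lies in a spurious valley of its own.
- In the first case of Theorem 6, the labels whose count is at least the right-hand side of (3) form a nonempty open cone.
- Most minima have a large loss. By Proposition 5 with $\lambda=1$, those with $|\Psi(\alpha)-y|^2\le(N-q)/2$ account for at most the fraction $2(\sqrt e/2)^{(N-q)/2}$ of $\mathbb E\#(A\cap\operatorname{Min}(y))$ whenever this mean is finite.
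- The number $q$ may be replaced by any uniform bound on the dimension of the span of the first and second partial derivatives of $\Psi$ at a point. In Lemma 4, take the orthogonal complement of that span and $f_0=0$.

### 5.2 Periodic Harmonic Maps with Rich Second Derivatives

For the rest of Section 5, let $3\le m<N$ and

$$
k:=m-1,\qquad n:=N-1,\qquad p:=q-1 .
$$

Then $2\le k<n$ and $n-p=N-q$. The letter $C$ denotes constants that depend only on $N$ and $m$.

Let $\mathbb H^k$ be hyperbolic space, with the group $G=SO_0(k,1)$ of orientation-preserving isometries. We use two known facts.

- The group $G$ contains a torsion-free cocompact arithmetic lattice $\Gamma_0$ with $\operatorname{Hom}(\Gamma_0,\mathbb R)\ne0$ (Millson, 1976; see also Lubotzky, 1996).
- The commensurator of $\Gamma_0$ is dense in $G$ (see Borel, 1966). It consists of those $\zeta\in G$ for which $\Gamma_0\cap\zeta^{-1}\Gamma_0\zeta$ has finite index in both groups.

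For a subgroup $\Gamma\subset\Gamma_0$ of finite index, let $\mathcal H(\Gamma)$ be the space of harmonic functions on $\mathbb H^k$ with $\Gamma$-invariant differential. We remove additive constants by normalizing at a base point. By Hodge theory, the period map $f\mapsto(\gamma\mapsto f\circ\gamma-f)$ is an isomorphism onto $\operatorname{Hom}(\Gamma,\mathbb R)$.

The jet $j_\xi f:=(df(\xi),\nabla^2f(\xi))$ of a harmonic function lies in $J_\xi:=T_\xi^*\oplus S_0^2T^*_\xi$, where $S_0^2$ denotes the trace-free symmetric forms. We have $\dim J_\xi=p$.

**Lemma 8 (All Harmonic Jets Occur).** *There is a subgroup $\Gamma\subset\Gamma_0$ of finite index such that $\dim\mathcal H(\Gamma)\ge n$ and $j_\xi\colon\mathcal H(\Gamma)\to J_\xi$ is onto for every $\xi$.*

**Proof.** Take $0\ne f\in\mathcal H(\Gamma_0)$. Then $df\not\equiv0$, and also $\nabla^2f\not\equiv0$ because $\mathbb H^k$ has no nonzero parallel vector field. The span of the jets $j_\xi(f\circ\zeta)$, $\zeta\in G$, therefore projects nontrivially to both summands of $J_\xi$. It is invariant under the stabilizer $SO(k)$ of $\xi$. The two summands are irreducible and nonisomorphic real representations, so the span is $J_\xi$.

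By density, continuity, and compactness, there are finitely many $\zeta_i$ in the commensurator such that the jets of the $f\circ\zeta_i$ span $J_\xi$ for all $\xi$ in a compact fundamental set of $\Gamma_0$.

We can enlarge this family so that $n$ of the differentials are linearly independent. Otherwise, by density, the forms $\zeta^*df$, $\zeta\in G$, would span a finite-dimensional representation of $G$ that preserves the supremum norm. A bounded finite-dimensional representation of a connected noncompact simple Lie group is trivial. So $df$ would be invariant under all stabilizers and hence zero.

Let $\Gamma$ be a normal subgroup of finite index in $\Gamma_0$ that is contained in all $\zeta_i^{-1}\Gamma_0\zeta_i$. Then $\mathcal H(\Gamma)$ contains the $f\circ\zeta_i$. By normality, it is invariant under $\Gamma_0$, so surjectivity extends to every $\xi$. ∎

Fix this $\Gamma$ and the compact manifold $M:=\Gamma\backslash\mathbb H^k$. For $h\in\mathcal H(\Gamma)^n$ and $g\in\mathbb R^n$, write $h_g:=\langle g,h\rangle$. For nonempty $I\subset\{1,\dots,n\}$, let $S^I$ be the unit sphere of the coordinate subspace $\mathbb R^I$.

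**Lemma 9 (A Harmonic Map in General Position).** *There is an $h\in\mathcal H(\Gamma)^n$ with the following properties.*

1. *The periods $\operatorname{per}(\gamma):=h\circ\gamma-h$ lie in $2\pi\mathbb Z^n$ and span $\mathbb R^n$.*
2. *On every $M\times S^I$, the maps that send $(\xi,\omega)$ to $dh_\omega(\xi)$, $\nabla^2h_\omega(\xi)$, and $j_\xi h_\omega$ are transverse to zero, as sections of the bundles with fibers $T^*_\xi$, $S_0^2T^*_\xi$, and $J_\xi$.*
3. *With $K(\omega):=\prod_i|\omega_i|^{-1/2}\ge1$, we have for all $\eta,\delta>0$*
$$
\int_M\int_{S^{n-1}}\mathbf 1\{|dh_\omega|\le\eta,\ |\nabla^2h_\omega|\le\delta\}\,K(\omega)\,d\omega\,d\xi\le C\eta^k\min\{1,\delta\}^{p-k}.\tag{7}
$$

**Proof.** By Lemma 8, $h\mapsto j_\xi h_\omega$ is onto for each $(\xi,\omega)$. Parametric transversality gives the second property for almost every $h$, and this property is open by compactness. Linear independence of $h_1,\dots,h_n$ is also open and dense, and it means that the periods span $\mathbb R^n$. Maps with periods in $2\pi\mathbb Q^n$ are dense. Choose one that has both properties and multiply it by a common denominator.

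To prove (7), let $(\xi_0,\omega_0)$ be a zero of one of the three sections, and let $I$ be the support of $\omega_0$. By transversality on $M\times S^I$, the components of the section and the functions $\omega_i$, $i\notin I$, are part of a coordinate system near $(\xi_0,\omega_0)$. In these coordinates, $K$ is bounded by a multiple of the integrable function $\prod_{i\notin I}|\omega_i|^{-1/2}$.

For each section, finitely many such charts cover the set on which it is sufficiently small. Fubini's theorem in these charts gives (7). Here we use the third section if both $\eta$ and $\delta$ are small, the first if only $\eta$ is, and the second if only $\delta$ is. If neither is small, (7) follows from the integrability of $K$. ∎

### 5.3 Schemes That Attain the Exponent

Let $\Phi(t):=(2t,1-|t|^2)/(1+|t|^2)$ be the inverse stereographic projection from $\mathbb R^n$ into the unit sphere of $\mathbb R^N$. Its differential is $2/(1+|t|^2)$ times a linear isometry. We distinguish two cases.

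- In the *periodic case* $N\ge q$, put $U(t):=\Phi(\sin t_1,\dots,\sin t_n)$ and $Q:=[0,2\pi)^n$.
- In the *stereographic case* $N<q$, put $U:=\Phi$ and $Q:=\mathbb R^n$.

Identify $\mathbb H^k$ with $\mathbb R^k$ by the exponential map. For $1/\varepsilon\in\mathbb N$ and $\tau\in\mathbb R^n$, define the real-analytic scheme

$$
\Psi_{\varepsilon,\tau}(\beta,\xi):=\beta\,U\big(\tau+\varepsilon h(\xi)\big),\qquad(\beta,\xi)\in\mathbb R\times\mathbb H^k .
$$

Let $g=g(t,y)$ and $S=S(t,y)$ be the gradient and the Hessian of $\phi(t):=\langle U(t),y\rangle$. With $t=\tau+\varepsilon h(\xi)$, the function $\varphi(\xi)=\phi(t)$ from (4) satisfies

$$
\varepsilon^{-1}d\varphi=dh_g,\qquad H:=\varepsilon^{-1}\nabla^2\varphi=\nabla^2h_g+\varepsilon\,dh^{\top}S\,dh ,\tag{8}
$$

where $g$ is held fixed in the derivatives of $h_g$.

**Lemma 10 (Expressiveness and Regularity).** *We have $\Theta(\Psi_{\varepsilon,\tau})\le C\varepsilon^2$. For small $\varepsilon$, problem (1) for $\Psi_{\varepsilon,\tau}$ is regular for almost every $\tau$.*

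**Proof.** The set $\Sigma:=\tau+\varepsilon h(\mathbb H^k)$ is the sum of a compact set and the full lattice $\varepsilon\operatorname{per}(\Gamma)$. It is thus closed and $C\varepsilon$-dense in $\mathbb R^n$. The map $U$ is Lipschitz and its image contains a closed hemisphere. Since $\beta$ may have either sign, the bound on $\Theta$ follows.

Let $\varepsilon$ be so small that $\Theta<1$. For $y\ne0$, the analytic function $\varphi$ is then not identically zero. By (4), each local minimum of $\ell_y$ corresponds to a local maximum of $\varphi$ or $-\varphi$ with positive value, and one is nondegenerate exactly when the other is. It remains to show that, for almost all $(\tau,y)$, the function $\varphi$ attains its extrema and has only nondegenerate critical points.

In the periodic case, the extrema are attained because $\Sigma$ is compact modulo $2\pi\mathbb Z^n$. In the stereographic case, write $y=(y',y_N)$. The function

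$$
\phi(t)+y_N=\frac{2(\langle y',t\rangle+y_N)}{1+|t|^2}\tag{9}
$$

tends to zero at infinity and takes both signs on $\Sigma$ if $y'\neq0$. So its extrema on $\Sigma$ are attained as well.

For fixed $t$, the linear map $y\mapsto g$ has range $\mathbb R^{I(t)}$. Here $I(t)=\{i:\cos t_i\ne0\}$ in the periodic case, and $I(t)=\{1,\dots,n\}$ otherwise. Use $(\xi,t,y)$ as coordinates in place of $(\xi,\tau,y)$. By Lemma 9, $dh_g(\xi)$ is transverse to zero wherever $g\neq0$. Hence, for almost all $(\tau,y)$, the critical points with $g\ne0$ are nondegenerate.

Finally, sorting by $I(t)$ shows that $\{(t,y):g=0\}$ is a countable union of $N$-dimensional manifolds. The pairs $(\tau,y)$ for which $g$ vanishes at some $\xi$ thus lie in countably many smooth images of manifolds of dimension $k+N<n+N$. They form a null set. ∎

**Proposition 11 (Counting the Minima).** *For small $\varepsilon$, the average $\overline{\mathcal N}$ of $\mathcal N_0(\Psi_{\varepsilon,\tau})$ over $\tau\in[0,2\pi\varepsilon)^n$ satisfies*

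$$
\overline{\mathcal N}\le C\cdot\begin{cases}\varepsilon^{-(N-q)}&\text{if }N>q,\\ \log^N(1/\varepsilon)&\text{if }N=q,\\ 1&\text{if }N<q.\end{cases}
$$

**Proof.** *Step 1: reduction to one cell.* Choose an open ball $\Omega\subset\mathbb H^k$ with $\Gamma\Omega=\mathbb H^k$. Let $X(\tau,y)$ be the number of nondegenerate local maxima of $\varphi$ in $\Omega$. Replacing $\xi$ by $\gamma\xi$ has the same effect as replacing $\tau$ by $\tau+\varepsilon\operatorname{per}(\gamma)$. Therefore

$$
\#\Psi_{\varepsilon,\tau}(\operatorname{Min}(y))\le\sum_{z\in Q\cap2\pi\varepsilon\mathbb Z^n}\big(X(\tau+z,y)+X(\tau+z,-y)\big).
$$

These numbers depend on $y$ only through its direction, so we may take $y$ uniform in the unit ball. Averaging over $\tau$ gives

$$
\overline{\mathcal N}\le C\varepsilon^{-n}\int_Q\int_{|y|\le1}X(\tau,y)\,dy\,d\tau .
$$

*Step 2: use of harmonicity.* A change of variables near each nondegenerate maximum shows that

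$$
X(\tau,y)\le C\liminf_{\eta\to0}\eta^{-k}\int_\Omega\mathbf 1\{|dh_g|\le\eta,\ H\prec0\}\,|\det H|\,d\xi .
$$

The term $\nabla^2h_g$ in (8) is trace-free, and $dh$ is bounded. So $H\prec0$ implies $|H|\le|\operatorname{tr}H|\le C\varepsilon|S|$, and then also $|\nabla^2h_g|\le C\varepsilon|S|$.

Apply Fatou's lemma and substitute $t$ for $\tau$ at fixed $\xi$. The domain $Q$ can be kept, by periodicity if $Q\neq\mathbb R^n$. The integrand is then $\Gamma$-invariant in $\xi$, and we obtain

$$
\overline{\mathcal N}\le C\varepsilon^{-n}\liminf_{\eta\to0}\int_Q\int_{|y|\le1}\int_M\Big(\frac{\varepsilon|S|}{\eta}\Big)^k\mathbf 1\{|dh_g|\le\eta,\ |\nabla^2h_g|\le C\varepsilon|S|\}\,d\xi\,dy\,dt .\tag{10}
$$

Put $\rho(x):=\min\{x^k,x^p\}$. Suppose that $|g|$ is fixed and that $|S|\le\bar S$ for a number $\bar S$ independent of $\omega=g/|g|$. By (7), the integral of the integrand of (10) with respect to $K(\omega)\,d\omega\,d\xi$ is at most

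$$
C\rho\big(\varepsilon\bar S/|g|\big)\tag{11}
$$

for every $\eta>0$.

*Step 3: the periodic case.* Here $|S|\le C$, and $g_i=v_i\cos t_i$ with $v:=d\Phi(\sin t_1,\dots,\sin t_n)^\top y$. For each $t$, the vector $v$ has a density that is bounded by $C$ and supported in $\{|v|\le2\}$. Writing $g=r\omega$, the image of $dy\,dt$ under $g$ is therefore supported in $\{r\le2\}$ and has density at most

$$
C\prod_i\int_0^{2\pi}\frac{\mathbf 1\{|g_i|\le2|\cos t_i|\}}{|\cos t_i|}\,dt_i\le C\prod_i\log\frac4{|g_i|}\le C\log^n(4/r)\,K(\omega).
$$

By (10) and (11),

$$
\overline{\mathcal N}\le C\varepsilon^{-n}\int_0^2r^{n-1}\log^n(4/r)\,\rho(\varepsilon/r)\,dr .
$$

If $n>p$, the estimate $\rho(x)\le x^p$ bounds this by $C\varepsilon^{p-n}$. If $n=p$, split the integral at $r=\varepsilon$ and use $k<n$ to obtain $C\log^{n+1}(1/\varepsilon)$.

*Step 4: the stereographic case.* Put $\Lambda:=1+|t|^2$. Now $g=2v/\Lambda$, where $v$ is the component of $y$ tangent to the sphere at $\Phi(t)$, written in an orthonormal frame. It has a bounded density on the unit ball. Differentiating (9) twice gives

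$$
S=-\frac{4\phi}{\Lambda^2}I-\frac2\Lambda\big(tg^\top+gt^\top-\langle g,t\rangle I\big).
$$

With $r:=|v|$, it follows that $|S|/|g|\le C\big((\Lambda r)^{-1}+\Lambda^{-1/2}\big)$. Since $\rho$ is increasing and $\rho(2x)\le2^p\rho(x)$, (10) and (11) yield

$$
\overline{\mathcal N}\le C\varepsilon^{-n}\int_{\mathbb R^n}\int_0^1r^{n-1}\Big[\rho\Big(\frac{\varepsilon}{\Lambda r}\Big)+\rho\Big(\frac{\varepsilon}{\sqrt\Lambda}\Big)\Big]dr\,dt .
$$

Because $k<n<p$, the integral $\int_0^\infty r^{n-1}\rho(1/r)\,dr$ is finite. Rescaling $r$ in the first term and using $\rho(x)\le x^p$ in the second, we arrive at

$$
\overline{\mathcal N}\le C\int_{\mathbb R^n}\big(\Lambda^{-n}+\varepsilon^{p-n}\Lambda^{-p/2}\big)\,dt\le C .\qquad∎
$$

We can now answer the question from the introduction.

**Theorem 12 (The Least Number of Local Minima).** *Let $3\le m<N$. There are constants $c,C>0$, depending only on $N$ and $m$, such that, for all sufficiently small $\theta>0$,*

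$$
\begin{aligned}
c\,\theta^{-(N-q)/2}\le\mathcal V_{N,m}(\theta)&\le C\,\theta^{-(N-q)/2}&&\text{if }N>q,\\
1\le\mathcal V_{N,m}(\theta)&\le C\log^N(1/\theta)&&\text{if }N=q,\\
1\le\mathcal V_{N,m}(\theta)&\le C&&\text{if }N<q.
\end{aligned}
$$

*The upper bounds are achieved by real-analytic schemes.*

**Proof.** Regularity implies $\mathcal N_0\ge1$, and Theorem 6 gives the first lower bound. For the upper bounds, choose $\varepsilon$ comparable to $\sqrt\theta$ such that $1/\varepsilon\in\mathbb N$ and Lemma 10 gives $\Theta\le\theta$. The shifts $\tau$ with $\mathcal N_0(\Psi_{\varepsilon,\tau})\le\overline{\mathcal N}$ have positive measure, and almost all of them give a regular problem. Proposition 11 completes the proof. ∎

## 6. Application to Neural Networks

For networks, we use (6) directly. It takes into account how well typical labels are fitted, and not only the hardest ones.

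**Setting 13 (Sigmoidal Networks).**

- The scheme $\psi$ is a fully connected network with biases, input dimension $w_0=d$, hidden widths $w_1,\dots,w_L$, and an affine scalar output layer. It has $m$ parameters.
- Each activation $\sigma_j$ is real analytic and has distinct finite limits at $\pm\infty$, and $\sigma_j'$ tends to zero at $\pm\infty$. Examples are the logistic function, $\tanh$, and $\arctan$.
- A hidden layer $i$ with $w_i\ge2$ is fixed. We put $s:=w_{i-1}\lfloor w_i/2\rfloor$ and assume $N\ge2s$.
- The inputs are distinct. If $i=1$, they are in general position.

Points in $\mathbb R^w$ are in *general position* if any $w+1$ or fewer of them are affinely independent. Assumption 1 holds with the output weights and the output bias as $\beta$.

**Lemma 14 (Sparse Labels Are Realizable in the Limit).** *In Setting 13, $R(y)=0$ for every $y$ with at most $s$ nonzero entries.*

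**Proof.** We first show that layer $j$ can map distinct points to points in general position. Consider $r\le w_j+1$ of them. By saturating a neuron along a direction in which their projections differ, we approximate all step vectors for the resulting order. So the output vectors of single neurons and the constant vector span $\mathbb R^r$, and $r-1$ neurons can make the images affinely independent.

The corresponding determinant is a nonzero analytic function of the parameters of the layer. A generic choice therefore works for all subsets at once. By induction, we may assume that the vectors $z_1,\dots,z_N\in\mathbb R^{w_{i-1}}$ entering layer $i$ are in general position.

Given $w_{i-1}$ of these vectors, choose an affine function $a$ that vanishes on them and on no other $z_l$. Choose a second affine function $v$ with prescribed values on them, and a number $t_i$ with $\sigma_i'(t_i)\ne0$. Then

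$$
\lim_{\gamma\to\infty}\lim_{\delta\to0}\frac{\sigma_i(t_i+\gamma a+\delta v)-\sigma_i(t_i+\gamma a)}{\delta\,\sigma_i'(t_i)}=v\,\mathbf 1\{a=0\}.
$$

A sum over $\lfloor w_i/2\rfloor$ such pairs of neurons approximates any vector with at most $s$ nonzero entries. Each later layer $j$ passes this scalar on with arbitrary accuracy, because $(\sigma_j(t_j+\delta z)-\sigma_j(t_j))/(\delta\sigma_j'(t_j))\to z$ as $\delta\to0$ if $\sigma_j'(t_j)\neq0$. ∎

**Corollary 15 (Number of Spurious Minima of Sigmoidal Networks).** *In Setting 13, let $0<\nu_j\to0$. For almost every $\bar\alpha$,*

$$
\liminf_{j\to\infty}\mathcal N_{\nu_j}(\Psi)\ \ge\ \frac12\Big(\frac N{9s}\Big)^{s}\Big(2\log\frac Ns\Big)^{-q/2}.\tag{12}
$$

*For a fixed architecture, the right-hand side is $N^{s-o(1)}$. If $L=1$, then $q$ may be replaced by $1+w_1(d+2)(d+3)/2$. For fixed $d$ and $w_1=\lfloor\kappa N\rfloor$ with sufficiently small $\kappa>0$, the bound then grows exponentially in $N$.*

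**Proof.** Put $T:=(2\log(N/s))^{1/2}>1$ and $\lambda:=T^2-1$. The substitution $y=z/T$ turns the right-hand side of (6) into

$$
\tfrac12T^{-q}(2\pi)^{-N/2}\int\exp\Big(-\frac{|z|^2}{2T^2}-\frac{(1-T^{-2})R(z)}2\Big)dz .
$$

For a set $J$ of $s$ indices, consider the region in which $|z_l|>T$ holds exactly for $l\in J$. These $\binom Ns\ge(N/s)^s$ regions are disjoint. By Lemma 14, $R(z)\le\sum_{l\notin J}z_l^2$. Apart from the factor $\frac12T^{-q}$, each region thus contributes at least

$$
\big(T\,\mathbb P(|Z|>1)\big)^s\ \mathbb P(|Z|\le T)^{N-s}\ \ge\ (e/9)^s(1-s/N)^{N-s}\ \ge\ 9^{-s}.
$$

Here we used $\mathbb P(|Z|>1)>e/9$ and $\mathbb P(|Z|>T)\le e^{-T^2/2}=s/N$. This proves (12).

Let $L=1$, and let $a_l(x)$ be the preactivations. The first and second parameter derivatives of $\psi$ lie in the span of the constant function, the $\sigma_1(a_l)$, the products of $\sigma_1'(a_l)$ with affine functions, and the products of $\sigma_1''(a_l)$ with polynomials of degree at most two. This span has dimension at most $1+w_1(d+2)(d+3)/2$, so the last item of Remark 7 applies.

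For $w_1=\lfloor\kappa N\rfloor$, the logarithm of the resulting bound is

$$
\kappa N\Big[\frac d2\log\frac2{9d\kappa}-\frac{(d+2)(d+3)}4\log\Big(2\log\frac2{d\kappa}\Big)\Big]+o(N).
$$

The bracket is positive for small $\kappa$. ∎

## 7. Closing Remarks

For smooth schemes, the trade-off suggested by Christof (2021) is governed by $m(m+1)/2$ and not by $m$. With $o(\sqrt N)$ parameters, fitting a fixed fraction of every label vector costs exponentially many spurious minima. Beyond about $\sqrt{2N}$ parameters, a scheme can be arbitrarily close to space-filling while its mean number of minima stays bounded.

Our results have the following limits. The lower bounds concern the mean over labels and are not high-probability statements. They require $C^3$-smoothness, which excludes ReLU networks, together with either regularity or a regularization that vanishes at fixed $N$. The constants in the upper bounds are not explicit, so the schemes of Section 5.3 establish sharpness and are not proposed for computation. Finally, in the borderline case $N=q$, we have shown that the exponent is zero, but we have not decided whether $\mathcal V_{N,m}(\theta)$ is bounded.
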